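# Maximizing Multiclass Macro-F1: A 0.72-Approximation and a Polynomial Reduction to Cost-Sensitive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies multiclass learning under macro-F1, mean intersection over union (IoU), and related averages of per-class ratios. These metrics are neither concave nor linear-fractional, so the known efficient reductions to cost-sensitive classification do not cover them. We give a reduction that matches the best mixture from any hypothesis class of finite VC dimension, using polynomially many samples and oracle calls. Its only expensive step is an allocation problem among the $m$ classes. For this step we develop a rounding scheme with ratio $0.72(1-1/m)$, which for large $m$ exceeds the $1-1/e$ of generic allocation methods. With this scheme the whole learner runs in polynomial time, given the oracle. We also prove that the usual reductions, which mix the answers to cost-matrix queries, need exponentially many calls to reach any constant ratio. A constant loss is unavoidable in polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

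## 1 Introduction

Classifiers for imbalanced data are commonly evaluated by scoring each class separately and averaging the scores. Macro-F1 and dataset-level mean IoU are the standard examples. A general way to optimize a function of the confusion matrix is to solve a sequence of cost-sensitive problems and mix their solutions [1–3].

This approach has an important gap. Narasimhan et al. [3] ask for consistent algorithms for general functions of the confusion matrix, and they list macro-F1 among their examples. Their efficient reductions cover convex losses and ratios of linear functions. Macro-F1 is a sum of ratios that compete for the same instances, and it belongs to neither family. Exhaustive search over cost matrices takes exponentially many calls in the number of classes.

We ask whether polynomially many cost-sensitive problems suffice, and what can be guaranteed when the remaining computation must also be polynomial.

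We begin with a known distribution. We relax the requirement of one prediction per instance so that it holds only on average, and let each class claim a random set of instances. Resolving the resulting conflicts in the usual way retains a $1-1/e$ fraction of the value. To do better, we attach one threshold to each class. If a claim is rich in instances above the threshold, the class does well with its average claim. If it is poor in them, the class gains from capacity that other classes leave unused. A single inequality combines the two cases.

For an unknown distribution, we solve this allocation problem in a model of the labels. We correct the model whenever it misjudges a hypothesis or the computed solution.

Our contributions are the following.

1. We give a polynomial-time algorithm with ratio $0.72(1-1/m)-\varepsilon$ for macro-F1, macro-$F_\beta$ and mean IoU (Sections 4 and 5).
2. We prove that polynomially many cost-sensitive calls suffice to match the best mixture from a hypothesis class. No assumption on the conditional label distribution is needed (Section 6).
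3. We prove an exponential lower bound for mixtures of cost-matrix solutions, and we bound how far the ratio can be improved (Section 7).

The second and third results settle whether a polynomial number of oracle calls is enough. We do not determine the best polynomial-time ratio, which we place between $0.72$ and $84/85$.

## 2 Related work

Parambath et al. [1] reduce F-measure maximization to a search over costs. Narasimhan et al. [2, 3] develop the multiclass framework described above. Schultheis et al. study macro-averages under a prediction budget, obtaining local optima by coordinate ascent [4] and consistency for concave utilities [5]. Recent online methods handle concave macro-averages and those that separate across labels [6]. These works give no efficient global guarantee for multiclass macro-F1.

Our relaxation is the configuration program of combinatorial allocation. The class scores below are fractionally subadditive, so Feige's rounding [7] applies with ratio $1-1/e$. Feige and Vondrák [8] exceed that ratio slightly for submodular utilities, but our scores need not be submodular. We use the exponential attenuation of random-order contention resolution [9] and Dinkelbach's threshold characterization of a ratio [10]. The constant $2(\sqrt2-1)$ in Section 7 comes from the facility location problem of Ageev and Sviridenko [11]. What is new in our rounding is the analysis that combines these tools with the reuse of unassigned capacity.

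Our model correction is the boosting procedure of multiaccuracy and loss outcome indistinguishability [12, 13]. Hu et al. [14] apply related ideas to constrained objectives with binary labels. We turn allocations into classifiers by herding [15]. The oracle lower bound hides a random subset, as in [16].

## 3 System Model and Problem Formulation

Examples $(X,Y)$ are drawn from a distribution on $\mathcal X\times[m]$, where $m\ge2$. Let $\eta_j(x)=P(Y=j\mid X=x)$ and $p_j=P(Y=j)\ge p_{\min}>0$. A randomized classifier $h$ predicts $j$ at $x$ with probability $h_j(x)$. Its true and false positive masses are

$$\mathrm{TP}_j=E[\eta_jh_j],\qquad \mathrm{FP}_j=E[(1-\eta_j)h_j].$$

For $\sigma\in(0,1]$ and $\kappa\in[0,1]$, define

$$S_j(h)=\frac{\mathrm{TP}_j}{\sigma p_j+(1-\sigma)\mathrm{TP}_j+\kappa\,\mathrm{FP}_j},\qquad \Psi(h)=\frac1m\sum_jS_j(h).\tag{1}$$

Macro-F1 is the case $\sigma=\kappa=1/2$, and mean IoU is the case $\sigma=\kappa=1$. Macro-$F_\beta$ has $\sigma=1-\kappa=\beta^2/(1+\beta^2)$. These are population metrics, that is, ratios of expectations. We make no claim about expectations of ratios, such as expected per-image IoU.

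Suppose first that $\mathcal X$ is finite and the distribution is known, with instance masses $\mu(x)$. Put

$$a_j=\frac{\mu\,\eta_j}{\sigma p_j},\qquad b_j=\frac{\mu\,[(1-\sigma)\eta_j+\kappa(1-\eta_j)]}{\sigma p_j},\qquad F_j(h_j)=\frac{\langle a_j,h_j\rangle}{1+\langle b_j,h_j\rangle}.\tag{2}$$

Products and inequalities of vectors are taken coordinatewise. Since $S_j(h)=F_j(h_j)$, the problem is

**MACRO:**
$$\max_{h\ge0}\ \sum_jF_j(h_j)\qquad\text{s.t.}\quad\sum_jh_j(x)=1,\ \ \forall x.$$

Sections 4 and 5 apply to arbitrary nonnegative vectors $a_j,b_j$. We let $\Lambda$ bound the coordinate sum of each of them. In (2), one may take $\Lambda=1/(\sigma p_{\min})$.

## 4 A New Rounding Scheme

### 4.1 Relaxing the Capacity Constraint

A *bundle* is a vector in $[0,1]^{\mathcal X}$. We let class $j$ choose a finitely supported random bundle $H_j$, and impose the capacity constraint in expectation.

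**MACRO-Relaxed:**
$$\max\ \sum_jE[F_j(H_j)]\qquad\text{s.t.}\quad\sum_jE[H_j(x)]\le1,\ \ \forall x.$$

Let OPT be the optimum of **MACRO** with its equality replaced by $\le$. It is at least the optimum of **MACRO**.

To compute with the relaxation, set $W_k=(1+\varepsilon)^k-1$ for $0\le k\le\lceil\log_{1+\varepsilon}(1+\Lambda)\rceil$ and solve

**LP-Relaxed:**
$$\begin{aligned}\max_{\pi,z}\ &\sum_{j,k}\frac{\langle a_j,z_{jk}\rangle}{1+W_k}\\ \text{s.t. }\ &0\le z_{jk}(x)\le\pi_{jk},\qquad \langle b_j,z_{jk}\rangle\le W_k\pi_{jk},\\ &\sum_k\pi_{jk}=1,\qquad\sum_{j,k}z_{jk}(x)\le1.\end{aligned}$$

Rounding up the denominators of an optimal allocation shows that this program has value at least $\mathrm{OPT}/(1+\varepsilon)$. Taking $H_j=z_{jk}/\pi_{jk}$ with probability $\pi_{jk}$ gives a feasible solution of **MACRO-Relaxed** with at least that value.

### 4.2 The Threshold of a Class

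A class may improve its score by discarding part of its bundle. We drop the subscript $j$ when only one class is involved.

**Definition 1 (Value and surplus).** For a bundle $h$ and a number $\tau\ge0$, let

$$v(h)=\max_{0\le g\le h}F(g),\qquad G_\tau(h)=\langle(a-\tau b)_+,h\rangle.$$

The inequality $F(g)\ge\tau$ is equivalent to $\langle a-\tau b,g\rangle\ge\tau$. Maximizing over $g$ gives

$$v(h)\ge\tau\iff G_\tau(h)\ge\tau.\tag{3}$$

The function $\tau\mapsto G_\tau(h)-\tau$ is continuous, piecewise linear and strictly decreasing. Hence $v(h)$ is its unique root and can be found by sorting.

The value $v(h)$ is attained by keeping the instances with $a(x)>v(h)b(x)$. We call this operation *trimming*. A trimmed bundle $h$ satisfies $a\ge F(h)b$ on its support. Trimming preserves feasibility and never lowers a score, so we assume from now on that every $H_j$ is trimmed.

### 4.3 Two Allocations

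Let $\bar H_j=E[H_j]$. The *average allocation* gives class $j$ the bundle $\bar H_j$.

For the second allocation, draw the $H_j$ independently. The following formulas apply separately at each instance. For $s\in[0,1]$, let

$$u_j(s)=1-H_j\frac{1-e^{-s\bar H_j}}{\bar H_j},\qquad u_0(s)=\exp\Big(-s\Big(1-\sum_j\bar H_j\Big)\Big),$$

with $u_j=1$ if $\bar H_j=0$. Define

$$Q_j(s)=e^{-s\bar H_j}\prod_{0\le i\le m,\ i\ne j}u_i(s),\qquad t_j=\int_0^1Q_j(s)\,ds,\qquad L_j=Q_j(1).$$

**Definition 2 (Refill allocation).** Class $j$ receives

$$g_j=H_jt_j+\bar H_j(1-H_j)L_j.\tag{4}$$

The first term is the share that the class keeps of its own claim. The second distributes unused capacity in proportion to the average claims.

## 5 Approximation Guarantee of the Rounding Scheme

**Theorem 1.** *Let $w=1-0.28e\approx0.239$. The refill allocation always satisfies $\sum_jg_j\le1$. Moreover, for every class $j$,*

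$$w\,v_j(\bar H_j)+(1-w)\,E[v_j(g_j)]\ \ge\ 0.72\,E[F_j(H_j)].\tag{5}$$

*Proof.* The threshold $\theta=v(\bar H)$ equals the expected surplus $E[G_\theta(H)]$. This lets us prove (5) separately for each realization of $H$. We bound the loss from conflicts by comparison with a Poisson variable, and the gain from refilling by the deficit $\theta-G_\theta(H)$. Appendix A contains the complete proof. ∎

**Corollary 1.** *Let $\rho_m=0.72(1-1/m)$.*

*(a) With probability at least $1-\gamma$, one can find a $(\rho_m-\varepsilon)$-approximate solution of* **MACRO** *in time polynomial in the input size, $\Lambda$, $1/\varepsilon$ and $\log(1/\gamma)$.*

*(b) One can solve* **MACRO** *to additive error $m\varepsilon$ with $(1+\Lambda/\varepsilon)^m$ linear programs.*

*Proof.* (a) Solve **LP-Relaxed**, form both allocations, trim them, and keep the better one. By Theorem 1, its value $V\in[0,\mathrm{OPT}]$ has mean at least $0.72\,\mathrm{OPT}/(1+\varepsilon)$. We have $V\ge E[V]-\varepsilon\,\mathrm{OPT}$ with probability at least $\varepsilon$. Keep the best of $\lceil\varepsilon^{-1}\ln(1/\gamma)\rceil$ trials. Finally, give all unassigned capacity to the class with the lowest score, which loses at most a $1/m$ fraction.

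Each $Q_j$ is nonincreasing with values in $[0,1]$. Riemann sums therefore approximate (4) from below to any accuracy $\xi$, in time polynomial in the input size and $1/\xi$. This lowers $v_j$ by at most $\xi\langle a_j,\mathbf 1\rangle\le\xi(1+\Lambda)\mathrm{OPT}$. Take $\xi=\varepsilon/(m(1+\Lambda))$ and rescale $\varepsilon$.

(b) Enumerate all targets $\tau\in(\varepsilon\mathbb Z\cap[0,\Lambda])^m$. The requirements $F_j(h_j)\ge\tau_j$ are linear in $h$. Keep a feasible target with the largest sum. ∎

Part (b) takes polynomial time for bounded $m$. Thus every fixed ratio below $0.72$ is attainable for all $m$, up to an arbitrarily small additive error.

## 6 A Learning Algorithm for Unknown Distributions

### 6.1 Problem Formulation and Index Rules

Let $\mathcal H$ be a class of maps $\mathcal X\to[m]$. Assume that, for each $j$, the sets $\{x:h(x)=j\}$ have VC dimension at most $d$. A *cost-sensitive oracle* receives pairs $(x_i,c_i)$ with $c_i\in[-1,1]^m$ and returns a minimizer of $\sum_ic_i(h(x_i))$ over $\mathcal H$. The benchmark is

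$$\Psi^*=\sup_{h\in\operatorname{conv}(\mathcal H)}\Psi(h).$$

Write $\hat E$ for the average over a sample of size $n$, and $\hat p_j$ for the class frequencies. The learner maintains a model $\tilde\eta:\mathcal X\to[0,1]^m$, whose coordinates need not sum to one. Substituting $\hat E$, $\hat p$ and $\tilde\eta$ into (1) gives a *model score* $\tilde\Psi$. Maximizing it over the sample points is an instance of **MACRO**.

The model's error on a classifier is measured by

$$R_j(h)=\hat E\big[(\mathbf 1\{Y=j\}-\tilde\eta_j(X))\,h_j(X)\big].$$

**Definition 3 (Index rule).** The index rule with weights $(c,c')\in\mathbb Z^{2m}$ predicts the class with the largest index

$$c_j\tilde\eta_j(x)+c'_j(1-\tilde\eta_j(x)),$$

breaking ties toward the smallest $j$.

Let $z(h)\in\mathbb R^{2m}$ list the model's true and false positive masses for $h$. The index rule maximizes $\langle(c,c'),z(h)\rangle$ over all allocations of the sample points.

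### 6.2 The Algorithm

Set $\delta=\varepsilon\sigma p_{\min}/54$ and $T=\lceil4/\delta^2\rceil$.

**Algorithm 1.** Start with $\tilde\eta=0$ and repeat the following steps.

1. For every $j$, call the oracle to maximize $R_j$ and $-R_j$ over $\mathcal H$. If some $|R_j(h)|>\delta$, go to step 5 with this pair $(j,h)$.
2. Apply Corollary 1 to $\tilde\Psi$ with accuracy $\varepsilon/4$, obtaining an allocation $g$.
3. Set $r_0=0$. For $t=1,\dots,T$, let $h^t$ be the index rule whose weights are $r_{t-1}$ rounded to the nearest integers. Set $r_t=r_{t-1}+z(g)-z(h^t)$.
4. If $|R_j(h^t)|\le\delta$ for all $j,t$, return the uniform mixture $\hat h$ of $h^1,\dots,h^T$. Otherwise choose a violating pair $(j,h)$.
5. Add $\delta\operatorname{sign}(R_j(h))\,\mathbf 1\{h(x)=j\}$ to $\tilde\eta_j(x)$, and clip the result to $[0,1]$.

To classify a new instance, one replays the stored updates on it.

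**Theorem 2.** *Let $\varepsilon\in(0,1)$. With $n=\tilde O((d+m)/\delta^4)$ examples, Algorithm 1 makes $O(m/\delta^2)$ oracle calls, and the following holds with probability at least $0.99$.*

*(a) If step 2 uses Corollary 1(a), then $\Psi(\hat h)\ge\rho_m\Psi^*-\varepsilon$. Apart from oracle calls and evaluations of hypotheses, training and prediction take time polynomial in $d$, $m$ and $1/\delta$.*

*(b) If step 2 uses Corollary 1(b), then $\Psi(\hat h)\ge\Psi^*-\varepsilon$. In this case step 2 takes time exponential in $m$, but it makes no oracle calls.*

*Proof.* Every update lowers the model's squared error by at least $\delta^2$. At termination the model evaluates both $\mathcal H$ and $\hat h$ accurately, so a guarantee within the model transfers to the data. Appendix B contains the complete proof. ∎

## 7 Lower Bounds

Algorithm 1 uses instance-dependent costs and combines hypotheses nonlinearly. We first show that some departure from the framework of [1–3] is necessary.

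**Definition 4 (Mixture reduction).** A mixture reduction accesses $\mathcal H$ by adaptively submitting cost matrices $C\in\mathbb R^{m\times m}$. Each query returns a minimizer of $E[C_{Y,h(X)}]$ over $\mathcal H$. The output is a mixture of the returned classifiers. The reduction may be randomized and may know the distribution.

**Theorem 3.** *Let $1/\gamma\ge2$ be an integer that divides $M=m-1$. For every mixture reduction with at most $q$ queries, there are a distribution with $p_{\min}=\gamma/M$, a class $\mathcal H$ with $d=O(m)$, and an exact oracle with the following properties. Some $h\in\mathcal H$ has macro-F1 at least $1-2\gamma$. With probability at least $1-qe^{-\gamma^2M/8}$, the output has macro-F1 at most $10\gamma$.*

*Proof.* The good classifier concentrates its errors on a hidden set of classes. A fixed query is exponentially unlikely to prefer it to all classifiers that spread their errors. See Appendix C. ∎

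We next bound the room for improving Corollary 1(a).

**Theorem 4.** *Consider macro-F1 on explicitly given finite distributions.*

*(a) No rounding scheme can guarantee more than a $2(\sqrt2-1)\approx0.828$ fraction of the value of* **MACRO-Relaxed**.

*(b) Approximation within any constant ratio above $84/85$ is NP-hard, even when $1/p_{\min}$ is polynomially bounded.*

*Proof.* We make each class choose between contested instances of high precision and a private instance of low precision. This encodes facility location on a graph. See Appendix D. ∎

## 8 Conclusion

Multiclass macro-F1 and mean IoU reduce to polynomially many cost-sensitive problems, although mixing the answers to cost-matrix queries cannot achieve this. With polynomial computation, the reduction guarantees any constant ratio below $0.72$. Two constants remain open. The worst-case ratio of the relaxation lies between $0.72$ and $2(\sqrt2-1)$ as $m$ grows, and the best polynomial-time ratio may be higher still.

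## A Proof of Theorem 1

**Step 1 (Feasibility).** Fix an instance. Each $u_i$ is nonincreasing with values in $[0,1]$, and $u_i(0)=1$. For $j\ge1$ we have $-u_j'(s)=H_je^{-s\bar H_j}$. The product rule gives

$$\sum_jH_jt_j\le1-\prod_{i=0}^mu_i(1).$$

Since $u_j(1)\ge1-H_j$, we also have $(1-H_j)L_j\le\prod_iu_i(1)$. Multiply this by $\bar H_j$ and sum over $j$, using $\sum_j\bar H_j\le1$. Adding the two bounds gives $\sum_jg_j\le1$.

**Step 2 (The law of the shares).** Fix a class $j$, and let $\mathcal F$ be generated by the other classes' bundles. The vectors $t_j$ and $L_j$ are $\mathcal F$-measurable and therefore independent of $H_j$.

Fix an instance $x$ and expand each factor of $Q_j$ in powers of $1-s$. The constant coefficient of $u_i$ is $u_i(1)\ge0$. Its other coefficients are nonnegative by the exponential series, and all coefficients sum to $u_i(0)=1$. The same holds for $e^{-s\bar H_j}$. Consequently there is a nonnegative integer random variable $N_x$ with

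$$Q_j(s)=E[(1-s)^{N_x}\mid\mathcal F].$$

We have $E[u_i(s)]=e^{-s\bar H_i}$ for $i\ge1$, so independence gives $E[Q_j(s)]=e^{-s}$. Thus $N_x$ is Poisson with mean one, and

$$t_j(x)=E\Big[\frac1{1+N_x}\Bigm|\mathcal F\Big],\qquad E[L_j(x)]=\frac1e.\tag{6}$$

Now drop the subscript $j$ and condition on $H=h$. Write

$$f=F(h),\quad W=\langle b,h\rangle,\quad\alpha=\frac1{1+W},\quad\theta=v(\bar H),\quad\Gamma=G_\theta(h).$$

Since $\Gamma\ge\langle a-\theta b,h\rangle=f(1+W)-\theta W$, we have

$$f\le\alpha\Gamma+(1-\alpha)\theta.\tag{7}$$

For $N$ Poisson with mean one, define $\varphi(\alpha)=E[1/(1+\alpha N)]$. This function is decreasing, and $\varphi(1)=1-1/e$.

**Step 3 (Loss from conflicts).** Let $g'=ht$. We claim that

$$F(g')\le f,\qquad E[F(g')]\ge f\varphi(\alpha).\tag{8}$$

Because $h$ is trimmed, the numbers $\nu_x=(a(x)-fb(x))h(x)$ are nonnegative. They sum to $f$, and therefore

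$$f-F(g')=\frac{\sum_x\nu_x(1-t(x))}{1+\sum_xb(x)h(x)t(x)}.\tag{9}$$

This proves the first claim. If $W=0$, then (9) has mean $f/e$, which proves the second.

Suppose $W>0$, and put $\omega_x=b(x)h(x)/W$. Let $N'_{x'}$ have the same conditional law given $\mathcal F$ as $N_{x'}$, and be conditionally independent of $N_x$. Apply Jensen's inequality to $r\mapsto1/(1+Wr)$, first over $\omega$ and then in (6). This gives

$$E[f-F(g')]\le\sum_{x,x'}\nu_x\omega_{x'}\,E\Big[\frac{N_x}{1+N_x}\cdot\frac{1+N'_{x'}}{1+N'_{x'}+W}\Big].$$

Both factors are increasing functions of Poisson variables with mean one. By the Hardy–Littlewood rearrangement inequality, the expectation is largest when the two variables coincide. Hence

$$E[f-F(g')]\le f\,E\Big[\frac N{1+N+W}\Big]=f\,(1-\varphi(\alpha)).$$

**Step 4 (Gain from refilling).** We claim that

$$E[v(g)\mid H=h]\ge f\varphi(\alpha)+\frac\alpha e(\theta-\Gamma)_+.\tag{10}$$

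If $\Gamma\ge\theta$, this follows from (8) and $v(g)\ge F(g')$. Suppose $\Gamma<\theta$, and let $g''=\bar H(1-h)L$, so that $g=g'+g''$. Since $G_\theta(\bar H)=\theta$ and $\bar Hh\le h$,

$$D:=G_\theta(\bar H(1-h))\ge\theta-\Gamma>0.$$

Define $Z=(\theta-\Gamma)G_\theta(g'')/D$. By (6) and $0\le L\le1$,

$$0\le Z\le\theta-\Gamma,\qquad Z\le G_\theta(g''),\qquad E[Z]=(\theta-\Gamma)/e.$$

Let $\tau=F(g')+\alpha Z$. By (7) and (8), $\tau\le f+\alpha(\theta-\Gamma)\le\theta$. Therefore $G_\tau(g'')\ge G_\theta(g'')\ge Z$. Also,

$$G_\tau(g')\ge\langle a-\tau b,g'\rangle=\tau-\alpha Z\,(1+\langle b,g'\rangle)\ge\tau-Z.$$

Adding these gives $G_\tau(g)\ge\tau$, so $v(g)\ge\tau$ by (3). Taking expectations proves (10).

**Step 5 (A scalar inequality).** For $0\le\alpha<1$,

$$e\varphi(\alpha)+\frac\alpha{1-\alpha}\ge\frac{18}7.\tag{11}$$

To see this, note that the left side is at least

$$\chi(\alpha)=\sum_{k=0}^6\frac1{k!\,(1+k\alpha)}+\frac\alpha{1-\alpha}.$$

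Every term is convex and the last has second derivative at least $2$, so $\chi''\ge2$. At $\alpha_0=3/16$,

$$\chi(\alpha_0)=1+\tfrac{16}{19}+\tfrac{16}{44}+\tfrac{16}{150}+\tfrac{16}{672}+\tfrac{16}{3720}+\tfrac{16}{24480}+\tfrac3{13}>2.5719,$$

$$\chi'(\alpha_0)=256\Big(\tfrac1{169}-\tfrac1{361}-\tfrac1{484}-\tfrac1{1250}-\tfrac1{4704}-\tfrac1{23064}-\tfrac1{138720}\Big)\in(0,\,0.005).$$

Strong convexity gives $\chi\ge\chi(\alpha_0)-\chi'(\alpha_0)^2/4>2.5718>18/7$.

**Step 6 (Combining the allocations).** We show that every realization satisfies

$$w\Gamma+(1-w)\Big[f\varphi(\alpha)+\frac\alpha e(\theta-\Gamma)_+\Big]\ge0.72f.\tag{12}$$

First, $w+(1-w)\varphi(\alpha)\ge1-(1-w)/e=0.72$. This proves (12) when $f\le\Gamma$.

If $f>\Gamma$, then (7) forces $\alpha<1$ and $\theta-\Gamma\ge(f-\Gamma)/(1-\alpha)$. The left side of (12) is then at least

$$0.72\,\Gamma+0.28\,(f-\Gamma)\Big[e\varphi(\alpha)+\frac\alpha{1-\alpha}\Big].$$

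By (11) and $0.28\cdot18/7=0.72$, this is at least $0.72f$.

Finally, average (12) over $H$. Using (10) and $E[\Gamma]=G_\theta(\bar H)=v(\bar H)$, we obtain (5). ∎

## B Proof of Theorem 2

**Termination.** The potential $\sum_j\hat E[(\mathbf 1\{Y=j\}-\tilde\eta_j(X))^2]$ starts at $1$. Before clipping, an update lowers it by at least $2\delta|R_j(h)|-\delta^2>\delta^2$. Clipping cannot raise it. There are thus at most $\delta^{-2}$ updates, and each round uses $2m$ oracle calls. We run Corollary 1(a) with failure probability $0.005/(\delta^{-2}+1)$.

**Accuracy of the mixture.** The vectors $z(g)$ and $z(h^t)$ lie in the probability simplex. Their difference $\Delta_t$ therefore has $\|\Delta_t\|_1\le2$ and $\|\Delta_t\|_2^2\le2$.

The rounded weights have nonpositive inner product with $\Delta_t$, because $h^t$ maximizes their linear objective. Rounding changes each weight by at most $1/2$, so $\langle r_{t-1},\Delta_t\rangle\le1$. Hence $\|r_t\|_2^2\le\|r_{t-1}\|_2^2+4$, and

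$$\|z(g)-z(\hat h)\|_\infty\le2/\sqrt T\le\delta.\tag{13}$$

All weights used have absolute value at most $T$.

**Generalization.** Let $\mathcal G$ contain $\mathcal H$ and every index rule that can be built after at most $\delta^{-2}$ updates, with all weights in $[-T,T]$. This family does not depend on the sample.

On a fixed set of $2n$ points, an update is determined by a class, a sign, and either a pattern from $\mathcal H$ or a weight vector. By Sauer's lemma, it has at most

$$2m\big[(2n+1)^d+(2T+1)^{2m}\big]$$

possibilities. Consider the events $\{h(X)=j,Y=j\}$, $\{h(X)=j,Y\ne j\}$ and $\{Y=j\}$, for $h\in\mathcal G$ and $j\in[m]$. The logarithm of their growth function is $O(\delta^{-2}(d\log n+m\log T))$.

For the stated $n$, the Vapnik–Chervonenkis inequality shows that all their frequencies are within $\delta$ of their probabilities, with probability at least $0.995$. The bound extends to mixtures by linearity. On this event $\hat p_j\ge p_{\min}/2$, so step 2 may use $\Lambda=2/(\sigma p_{\min})$.

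**Transfer of the guarantee.** At termination, $|R_j(h)|\le\delta$ for all $h\in\operatorname{conv}(\mathcal H)$ and for $h=\hat h$. The model's true and false positive masses each differ from the empirical ones by $|R_j(h)|$.

It follows that the population triple $(p_j,\mathrm{TP}_j,\mathrm{FP}_j)$ of any $h\in\operatorname{conv}(\mathcal H)$ is within $2\delta$ of its model triple. By (13), the population triple of $\hat h$ is within $3\delta$ of the model triple of $g$.

In either comparison, write the population score as $A/B\le1$ and the model score as $A'/B'$. Then

$$\Big|\frac{A'}{B'}-\frac AB\Big|\le\frac{|A'-A|+|B'-B|}{B'}\le\frac{3\delta+6\delta}{\sigma p_{\min}/2}=\frac\varepsilon3.$$

In case (a), we conclude that

$$\Psi(\hat h)\ge\tilde\Psi(g)-\frac\varepsilon3\ge\Big(\rho_m-\frac\varepsilon4\Big)\Big(\Psi^*-\frac\varepsilon3\Big)-\frac\varepsilon3\ge\rho_m\Psi^*-\varepsilon.$$

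In case (b), the total loss is at most $\varepsilon/4+2\varepsilon/3<\varepsilon$. ∎

## C Proof of Theorem 3

**Construction.** Each class $j\in[M]$ has one instance of mass $\gamma/M$, with deterministic label $j$. The remaining mass $1-\gamma$ is uniform on $[0,1]$ and has the background label $0$. For a probability vector $s\in\mathbb R^M$, let $h_s$ label the first $M$ instances correctly and assign an interval of length $s_j$ to class $j$.

Put $k=\gamma M$. A *decoy* is specified by a set $B\subseteq[M]$ of size $k$ and a class $i\in[M]$. Its vector $s$ puts mass $1/(2M)$ on every class outside $B$, and all remaining mass on $i$.

The class $\mathcal H$ contains all decoys and one hidden classifier, whose vector is uniform on a uniformly random $k$-set $U$. Since $|\mathcal H|\le M2^M+1$, we have $d=O(m)$.

**Scores.** The hidden classifier is perfect on $M-k$ classes. Its macro-F1 is at least $(1-\gamma)M/(M+1)\ge1-2\gamma$.

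In a mixture of decoys, at most $2k$ classes belong to $B$ with probability above $1/2$. Every other class in $[M]$ has $s_j\ge1/(4M)$, so its score is

$$\frac{2\gamma/M}{2\gamma/M+(1-\gamma)s_j}\le8\gamma.$$

The background class scores zero. Hence the macro-F1 of the mixture is at most $10\gamma$.

**Queries.** Under a fixed cost matrix, $h_s$ costs a constant plus $\langle c,s\rangle$, for some $c\ge0$ with $\min_jc_j=0$. Ignore the constant. A best decoy takes $B$ to be the $k$ largest coordinates of $c$ and $i$ to be a zero coordinate. It costs $\sum_{j\notin B}c_j/(2M)$. The oracle selects such a decoy by a fixed rule and returns it unless the hidden classifier is strictly cheaper.

Let $c^*$ be the $k$th largest coordinate. If $c^*=0$, the decoy is optimal. Otherwise put $c'_j=\min(c_j/c^*,1)$. The sum $\sum_{j\in U}c'_j$ has mean $\gamma\sum_jc'_j\ge\gamma^2M$. The Chernoff bound holds for sampling without replacement, so this sum falls below half its mean with probability at most $e^{-\gamma^2M/8}$. Outside this event, the hidden classifier costs at least

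$$\frac{c^*}k\cdot\frac\gamma2\sum_jc'_j\ \ge\ \frac1{2M}\sum_{j\notin B}c_j.$$

Fix the reduction's random choices and run it against the decoys alone. Its queries then do not depend on $U$. By a union bound, the actual run coincides with this one with probability at least $1-qe^{-\gamma^2M/8}$. Averaging gives a fixed $U$ for which the bound holds. ∎

## D Proof of Theorem 4

Take a graph without isolated vertices, and give its edges equal weights that sum to one. Let $d_j\le1$ be the weighted degree of vertex $j$, and fix numbers $c_j\in(0,1]$. For a vertex set $U$, define

$$\operatorname{val}(U)=\sum_{j\notin U}c_j+(\text{weight of the edges meeting }U).$$

Its maximum $\operatorname{val}^*$ is at least one.

**Construction.** Fix $\zeta\in(0,1/2)$. Take $R=\lceil\zeta^{-2}\rceil$ disjoint copies of the graph, with one class per vertex and one common background class. Scores are invariant under scaling, so we use unnormalized masses.

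- An edge of weight $\omega$ is an instance of mass $2\zeta\omega$. Its label is either endpoint with probability $1/2$.
- Vertex $j$ has a private instance of mass $(1-\zeta d_j)/(\zeta c_j)\ge1/(2\zeta)$. Its label is $j$ with probability $\zeta c_j$, and background otherwise.

Every vertex class has total positive mass one. If class $j$ receives incident edge weight $s_j$ and mass $t$ of its private instance, its F1 score is at most

$$2\zeta\,\frac{s_j+c_jt}{1+t}\le2\zeta\max(s_j,c_j).$$

Given a classifier, take $U=\{j:s_j>c_j\}$ in each copy and keep the best of these sets. The background class scores at most one, so

$$m\Psi\le1+2\zeta R\operatorname{val}(U)\le2\zeta R\,(\operatorname{val}(U)+\zeta).\tag{14}$$

Conversely, a class that receives only incident edge weight $s_j$ scores at least $2\zeta s_j/(1+2\zeta)$. A class that receives only its whole private instance scores at least $2\zeta c_j/(1+2\zeta)$. Given an optimal $U$, assign each edge meeting $U$ to an endpoint in $U$, give the other vertices their private instances, and send the rest to the background. This yields

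$$m\Psi\ge\frac{2\zeta R\operatorname{val}^*}{1+2\zeta}.\tag{15}$$

**Part (a).** Use the complete graph on $n$ vertices, with $c_j=c/n$ and $c=2(\sqrt2-1)$. If a fraction $u$ of the vertices lies outside $U$, then

$$\operatorname{val}(U)=cu+1-u^2+O(1/n)\le1+c^2/4+O(1/n).$$

In **MACRO-Relaxed**, let each vertex claim all its edges with probability $1/2$, and its private instance otherwise. This is feasible and has value at least $2\zeta R(1+c/2)/(1+2\zeta)$. Compare with (14), and let $n\to\infty$ and $\zeta\to0$. The ratio is at most

$$\frac{1+c^2/4}{1+c/2}+o(1)=2(\sqrt2-1)+o(1).$$

**Part (b).** Take $c_j=d_j/2$, so that $\operatorname{val}(U)=1+\operatorname{cut}(U)/2$. For fixed $\zeta$, both the instance size and $1/p_{\min}$ are polynomial in the size of the graph.

By (14) and (15), a $\rho$-approximate classifier yields a set $U$ with $\operatorname{val}(U)\ge\rho'\operatorname{val}^*$, where $\rho'=\rho-O(\zeta)$. The maximum cut has weight $\operatorname{cut}^*\ge1/2$, so

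$$\operatorname{cut}(U)\ge\rho'\operatorname{cut}^*-2(1-\rho')\ge(5\rho'-4)\operatorname{cut}^*.$$

If $\rho>84/85$ and $\zeta$ is a sufficiently small constant, then $5\rho'-4>16/17$. Approximating Max-Cut within any constant ratio above $16/17$ is NP-hard [17], which proves the claim. ∎
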